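# Learning Mealy Automata without Merging States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner for Mealy automata is *descending* if the state congruence of each of its finite hypotheses is contained in that of the previous one, so that states are split but never merged. We determine the cost of descending learning for $n$-state targets over a fixed alphabet of $k\ge2$ inputs. For deterministic learners that always agree with their data, $O(n^4)$ states suffice if observations arrive in complete batches of increasing length, and the exponent 4 is optimal. If observations arrive in arbitrary order, the optimal number of states is $\exp(n^{(k-1+o(1))n})$. With membership and equivalence queries, $n$ unknown, explicit hypotheses and counterexamples of length up to $n^3$, time $\exp((\sqrt2+o(1))\sqrt{n\ln n\ln k})$ suffices, and the constant $\sqrt2$ is optimal even for randomised learners.

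## 1 Introduction

In learning-based testing, a black-box system is approximated by a sequence of hypothesis automata, each of which is analysed to obtain further tests. The CGE algorithm of [Meinke 2010] treats this sequence as a search among the congruences on input strings. That paper closes by observing that the search cannot move steadily upwards, since any rule identifying two strings may later be refuted. It concludes that purely incremental learning is in general impossible.

This leaves the other direction. *Can a learner move steadily downwards, and at what cost?* Such a learner never introduces an equation between strings that it did not already accept. Each of its transition graphs maps homomorphically onto all the earlier ones, so that every invariant about the inputs leading to a state passes to the states into which it is split.

We show that descending learning is always possible, and that its cost depends sharply on how the data are obtained. Let the target have at most $n$ states, and fix the number $k\ge2$ of inputs. In (1) and (3) below, learners are deterministic and must agree with all data seen so far.

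(1) **Breadth-first observations.** If round $D$ supplies all observations of length $D$, hypotheses with $3n^4$ states suffice. No descending learner achieves $O(n^c)$ for any $c<4$.

(2) **Queries.** Allow membership and equivalence queries, with counterexamples of length up to $n^3$. A learner that asks $Q=e^{o(n)}$ queries, submits hypotheses with at most $S$ states, and fails to descend at most $r$ times satisfies, in the worst case,
$$(r+1)\cdot\ln S\cdot\ln(n^3Q)\ \ge\ (1-o(1))\,n\ln n\ln k .$$
This is asymptotically exact when $Q$ is superpolynomial and $(r+1)\ln Q=o(n)$. For descending learners that are not told $n$, the best constant in a bound $Q+S\le\exp((c+o(1))\sqrt{n\ln n\ln k})$ is $c=\sqrt2$.

(3) **Arbitrary observations.** If observations of any length may arrive in any order, the optimal worst-case number $S$ of states satisfies $\ln\ln S=(k-1)n\ln n+O(n)$.

In Section 1.1 we discuss earlier work, and in Section 2 we fix definitions. Sections 3, 4 and 5 prove (1), (2) and (3), each giving an algorithm followed by a lower bound. Section 6 concludes, and Appendix 1 works through a small example.

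### 1.1 Monotonicity in Automata Learning

The view of regular inference as search in a lattice is developed in [Dupont et al. 1994]. Monotonicity has been studied extensively in inductive inference (see [Lange et al. 1996]), but there it constrains the *languages* conjectured. Our condition constrains only the state congruence, and outputs may change freely. Work on complete or ordered samples, such as [Trakhtenbrot, Barzdin 1973], [Porat, Feldman 1991] and [Birkendorf et al. 2000], imposes no relation between successive congruences. We know of no earlier bounds for descending learners.

Query learners such as those of [Angluin 1987] and [Kearns, Vazirani 1994] are often described as splitting states. They do refine the partition of strings induced by their experiments. However, they also redirect transitions, and this can bring previously separated strings into one state. Result (2) shows that no polynomial time learner can avoid this.

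The closest quantitative results are in [Balcázar et al. 1994] and [Bshouty et al. 1996], which show that $\Theta(n/\log n)$ equivalence queries are necessary and sufficient for polynomial time learning of automata. Corollary 4.7 strengthens the lower bound: $\Omega(n/\log n)$ of these queries must merge states. Algorithm 2 borrows their idea of replacing equivalence queries by exhaustive short tests.

Our hidden strings are combination locks in the sense of [Moore 1956]. The arithmetic behind the exponent 4 is that of online bidding [Chrobak et al. 2008]. The use of alternating groups to obtain very large products is familiar from intersection growth in free groups [Biringer et al. 2017]. Our task in Section 5 is to force every descending learner to pay for such a product.

## 2 Congruences, Refinement and Descending Learners

Fix an input alphabet $\Sigma$ with $k\ge2$ letters, including $a$ and $b$, and a finite output alphabet $\Omega\supseteq\{0,1\}$. Implied constants may depend on these alphabets.

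**2.1. Definition.** A *Mealy automaton* $A$ has a finite set of states, all reachable from an initial state, a transition function $\delta$ and an output function $\lambda$. We write $|A|$ for its number of states and $A[w]$ for the state reached on $w\in\Sigma^*$. Its *behaviour* $F_A:\Sigma^+\to\Omega$ is given by $F_A(w\sigma)=\lambda(A[w],\sigma)$. Automata with the same behaviour are *equivalent*. An *observation* of $A$ is a pair $(w,F_A(w))$.

A *congruence* is an equivalence relation on $\Sigma^*$ that is preserved by appending a letter. The *state congruence* of $A$ is defined by $u\equiv_Av\Leftrightarrow A[u]=A[v]$.

**2.2. Definition.**

(i) $H'$ *refines* $H$ if $\equiv_{H'}\ \subseteq\ \equiv_H$.

(ii) In a sequence of hypotheses, a step from $H$ to $H'$ is a *merge* if $H'$ does not refine $H$. A learner is *descending* if it never makes a merge.

(iii) $H\times B$ is the reachable part of the product of $H$ and $B$, with the outputs of $B$. It is equivalent to $B$, and its state congruence is $\equiv_H\cap\equiv_B$.

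**2.3. Definition.** A *sequential learner* reads observations of an unknown target one at a time. A *breadth-first learner* reads all observations of length $D$ in round $D=1,2,\dots$. After each observation or round, the learner outputs a Mealy automaton that agrees with everything it has read. Both kinds of learner are deterministic, and neither is told the size of the target.

For descending learners, a bound on size already gives learning in the limit in the sense of [Gold 1967].

**2.4. Proposition.** *Suppose a descending sequential or breadth-first learner eventually reads every observation of $A$, and its hypotheses have bounded size. Then they converge, up to isomorphism, to an automaton equivalent to $A$.*

**Proof.** A descending chain of congruences of bounded index is eventually constant. After that, each of the finitely many transitions eventually has its output fixed by an observation. The resulting automaton agrees with every observation. ∎

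We measure hypotheses by their number of states. The following standard analogue of Schreier's formula shows that our lower bounds also apply to the generator sets used by CGE.

**2.5. Proposition.** *Every set of pairs generating $\equiv_H$ has at least $(k-1)|H|+1$ members.*

**Proof.** Let the vector $\chi(w)$ count how often the run on $w$ uses each transition. If $u\equiv_Hv$, then $\chi(uz)-\chi(vz)=\chi(u)-\chi(v)$. So the differences arising from the generators span the differences arising from all congruent pairs.

Choose a spanning tree directed away from the initial state, with access strings $u_q$. Each of the $(k-1)|H|+1$ transitions $(q,\sigma)$ outside the tree gives a vector $\chi(u_q\sigma)-\chi(u_{\delta(q,\sigma)})$. This vector involves no other transition outside the tree, so these vectors are independent. ∎

**2.6. Moore's Lemma** [Moore 1956]. *Inequivalent automata $A$ and $B$ differ on some string of length less than $|A|+|B|$.*

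## 3 Breadth-First Learning

A descending learner that conjectures a cycle must keep it for ever. Our first algorithm therefore stores its data in an automaton that is acyclic apart from a sink, and adopts a cyclic guess only after long confirmation.

**3.1. Definition.** Let $F$ be the target behaviour. Put $u\mathrel{\theta_D}v$ if either

(i) $|u|,|v|\ge D$, or

(ii) $|u|=|v|<D$ and $F(uz)=F(vz)$ whenever $1\le|z|\le D-|u|$.

Then $\theta_D$ is a congruence, it is known after round $D$, and $\theta_{D+1}\subseteq\theta_D$. Any congruence contained in $\theta_D$ can be given the *observed outputs*: on input $\sigma$, the class of $u$ outputs $F(u\sigma)$ if $|u|<D$, and 0 otherwise.

**Algorithm 1.** Breadth-First Descent

```
π ← Σ* × Σ*;  no guess is held
for D = 1, 2, ... do
    read all observations of length D
    if a guess is held and agrees with them then
        repeat the previous hypothesis
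    else
        drop the guess, if any
        B ← a smallest automaton agreeing with all observations so far
        if D ≥ |B|² + |B| then hold B as the guess;  π ← π ∩ ≡_B
        output the automaton with state congruence θ_D ∩ π, using the
            outputs of B if B is held, and the observed outputs otherwise
```

**3.2. Correctness Theorem.** *Algorithm 1 is a descending breadth-first learner. On a target with at most $n$ states, its hypotheses have at most $3n^4$ states, and are constant and correct from round $n^2+n$ onwards.*

**Proof.** The hypotheses agree with the data by construction. They descend because both $\theta_D$ and $\pi$ do.

Let $A$ be the minimal automaton for the target. Every guess has at most $n$ states, and a guess is held at the end of round $n^2+n$. By Lemma 2.6 that guess is correct, so nothing changes later.

Let $s_1,\dots,s_p$ be the sizes of the incorrect guesses in order, and put $s_{p+1}=|A|$. Guess $i$ agrees with the next automaton in this list on all strings of length at most $s_i^2+s_i$, but is not equivalent to it. Lemma 2.6 gives $s_{i+1}>s_i^2$. Hence
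$$s_1\cdots s_p\le n^{1/2+1/4+\cdots}=n .$$

A correct guess is minimal, so its congruence is $\equiv_A$. Thus, in a hypothesis constructed in round $D$, the state of $u$ is determined by $\min(|u|,D)$, by $A[u]$, and by the states of $u$ in the incorrect guesses. There are at most $(n^2+n+1)\cdot n\cdot n\le3n^4$ possibilities. ∎

The three factors in this bound are the waiting time, the current target and the earlier mistakes. We shall show that every descending learner can be made to multiply them.

**3.3. Lemma.** *For each rational $\gamma$ with $1<\gamma<4$ there are positive integers $d_1\le\dots\le d_K$ whose partial sums $\tau_i=d_1+\dots+d_i$ satisfy $\tau_{i+1}\ge\gamma d_i$ for $i<K$, and $\tau_K\ge\gamma d_K$.*

**Proof.** Put $d_1=1$ and $d_{i+1}=\max(d_i,\gamma d_i-\tau_i)$, and let $\rho_i=\tau_i/d_i$. While $\rho_i<\gamma$, the next ratio is either $\rho_i+1\ge\frac54\rho_i$, or
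$$\frac{\gamma}{\gamma-\rho_i}\ge\frac4\gamma\,\rho_i ,$$
since $\rho_i(\gamma-\rho_i)\le\gamma^2/4$. So some $\rho_K\ge\gamma$. Stop there and clear denominators. ∎

**3.4. Lower Bound Theorem.** *For $c<4$, no descending breadth-first learner has hypotheses with $O(n^c)$ states on all targets with at most $n$ states.*

**Proof.** Suppose such a learner exists. Choose a rational $\gamma$ with $\max(1,c)<\gamma<4$. Take the integers of Lemma 3.3, multiply them all by a large common factor, and put $d=d_K$. Asymptotic notation in this proof refers to that factor, with $K$ fixed. Once the factor is large enough, the following holds for every $i$:

(∗) On the targets with $O(d\,2^{d_i})$ states constructed below, every hypothesis has fewer than $2^{\gamma d_i}$ states.

*Frames and blocks.* A *frame* is a string in $\{a,b\}^{Kd}$, divided into $K$ fields of length $d$. Its *$i$th value* is the string of the first $d_i$ letters of field $i$. A *block* consists of $K$ frames, and has length $\beta=K^2d$.

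Let $\Delta_i$ be the automaton that counts positions modulo $Kd$ and keeps a queue of $d_i$ bits, initially zero. At positions belonging to the $i$th value, it removes and outputs the oldest bit, and appends a bit recording whether the input is $b$. Elsewhere it outputs 0. It has at most $Kd\,2^{d_i}$ states. After any nonempty sequence of frames, its outputs on $a^{Kd}$ reveal the $i$th value of the last frame.

For a string $u$ and a set $X$ of blocks, let $P(u,X)$ be the set of strings $uy$, where $y$ is a nonempty prefix of a member of $X^*$ and consists of whole frames. Say that $H$ *remembers value $j$* on a set $P$ of such strings if, for $p\in P$, the state $H[p]$ determines the $j$th value of the last frame of $p$. This property passes to refinements of $H$ and to subsets of $P$.

*The induction.* For $i=1,\dots,K$ we construct a target $A_i$, a string $u_i$, and a set $X_{i-1}$ of blocks obtained by fixing the first $i-1$ frames, such that:

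(a) $|A_i|$ and $|u_i|$ are $O(d\,2^{d_i})$;

(b) $F_{A_i}(u_iz)=F_{\Delta_i}(z)$ for all $z\in\Sigma^+$;

(c) on target $A_i$, every hypothesis after round $|u_i|$ remembers values $1,\dots,i-1$ on $P(u_i,X_{i-1})$.

Start with $A_1=\Delta_1$, $u_1=\varepsilon$ and the set $X_0$ of all blocks.

At stage $i$, put $g=2^{d_{i+1}}$ if $i<K$, and $g=1$ if $i=K$. Let $H$ be the hypothesis on $A_i$ in round
$$T=|u_i|+(g+1)\beta .$$
Call a member of $P(u_i,X_{i-1})$ *short* if its length is at most $|u_i|+g\beta$. Since $H$ agrees with $A_i$ up to length $T$, conditions (b) and (c) show that $H$ remembers values $1,\dots,i$ on the short strings.

If $i=K$, consider the short strings $u_Kx$ with $x\in X_{K-1}$. Their last frame is unrestricted, so $|H|\ge2^{\tau_K}\ge2^{\gamma d_K}$. This contradicts (∗). It remains to pass from stage $i<K$ to stage $i+1$.

*Fixing the next frame.* For a frame $f$, let $X^f$ be the set of blocks in $X_{i-1}$ whose $i$th frame is $f$. Consider the states reachable from $H[u_i]$ by blocks of $X^f$. Call $f$ *deep* if one of these states cannot be reached with fewer than $g$ such blocks.

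If $f$ is deep, there is a shortest route $x_1\cdots x_g$ of exactly $g$ blocks of $X^f$ to some state. The $g$ states visited just after the $i$th frames of these blocks are distinct. Otherwise, deleting the segment between two equal ones would give a shorter route in $(X^f)^*$. Each of these states is reached by a short string with last frame $f$.

Suppose every frame is deep. Choose $2^{\tau_i}$ frames with pairwise different tuples of values $1,\dots,i$. Their sets of $g$ states are disjoint, because $H$ remembers these values on short strings. Then
$$|H|\ge2^{\tau_i}g=2^{\tau_{i+1}}\ge2^{\gamma d_i},$$
contrary to (∗). So some frame $f$ is not deep. Put $X_i=X^f$.

Every member of $P(u_i,X_i)$ has the form $u_iyx'$, where $y\in X_i^*$ and $x'$ consists of the first one or more frames of a block of $X_i$. We can replace $y$ by fewer than $g$ blocks of $X_i$ without changing $H[u_iy]$. This gives a short string with the same state and the same last frame. Hence $H$ remembers values $1,\dots,i$ on *all* of $P(u_i,X_i)$.

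*Changing the target.* Choose $x\in X_i$ and put $u_{i+1}=u_ix^{g+1}$, which has length $T$. Let $A_{i+1}$ behave like $\Delta_{i+1}$ after the prefix $u_{i+1}$, and like $A_i$ on all strings that do not properly extend $u_{i+1}$. It can be built from $A_i$, $\Delta_{i+1}$ and one state for each proper prefix of $u_{i+1}$. This gives (a) and (b).

The targets $A_i$ and $A_{i+1}$ agree up to length $T$. So the learner outputs $H$ in round $T$ on $A_{i+1}$ as well, and all its later hypotheses refine $H$. Since $P(u_{i+1},X_i)\subseteq P(u_i,X_i)$, condition (c) follows. ∎

## 4 Learning with Queries

**4.1. Definition.** A *query learner* may ask for the output sequence on a string (a *membership query*), or submit a Mealy automaton (an *equivalence query*). The teacher accepts a submission that is equivalent to the target, and otherwise returns a string on which their behaviours differ. The learner continues until a submission is accepted. Its hypotheses are its submissions.

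An *$n$-teacher* has a target with at most $n$ states, and each of its counterexamples either has length at most $n^3$ or is a shortest counterexample. Note that an $s$-teacher is an $n$-teacher whenever $s\le n$.

We use two published results.

**4.2. Proposition.**

(i) ([Angluin 1987]; for Mealy automata, [Shahbaz, Groz 2009].) *There is a deterministic query learner $L^*$ that is not told $n$, submits only automata with at most $n$ states on an $n$-state target, and runs in time polynomial in $n$ and the longest counterexample length.*

(ii) ([Vasilevskii 1973], [Chow 1978].) *Given a minimal automaton $B$ and $\ell\ge0$, one can compute in time $k^\ell\,\mathrm{poly}(|B|+\ell)$ a set $W(B,\ell)$ of strings of length at most $2|B|+\ell$ with the following property. Any automaton with at most $|B|+\ell$ states that agrees with $B$ on $W(B,\ell)$ is equivalent to $B$.*

In (ii) we include all nonempty prefixes of the usual test strings. The next algorithm has a nondecreasing function $\ell(s)$ as a parameter.

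**Algorithm 2.** Descent with Queries

```
H ← a one-state automaton;  U ← ∅
run L*, passing its membership queries to the teacher
whenever L* proposes an automaton do
    B ← its minimisation
    add W(B, ℓ(|B|)) to U and query all new members of U
    if B is wrong on some w ∈ U then return w to L*
    else                                   // B is approved
        H ← H × B;  submit H
        if H is accepted then stop
        else add the counterexample to U and return it to L*
```

**4.3. Correctness Theorem.** *Algorithm 2 is a descending query learner. Against an $n$-teacher, with $\ell(n)\le n$, it asks $k^{\ell(n)}\mathrm{poly}(n)$ queries. The sizes $s_1,\dots,s_p\le n$ of the approved automata satisfy $s_{i+1}>s_i+\ell(s_i)$. Its hypotheses have at most $n^p$ states, and it runs in time $(k^{\ell(n)}+n^p)\,\mathrm{poly}(n)$.*

**Proof.** Since $H\times B$ refines $H$ and is equivalent to $B$, the algorithm descends and gives $L^*$ only true counterexamples. These have polynomial length, by Lemma 2.6 and Proposition 4.2(ii). So $L^*$ terminates after polynomially many steps.

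Let $B$ and $B'$ be consecutive approved automata. Both agree with the target on $W(B,\ell(|B|))$. They differ on the teacher's counterexample to $B$, which lies in $U$. Hence $|B'|>|B|+\ell(|B|)$. The remaining bounds count the test strings and the states of the product. ∎

For the lower bound we use a family of targets in which each member has one more hidden rule than the last.

**4.4. Definition.** Let $m$ be prime. Let $x_1,\dots,x_t$ be nonempty strings, called *keys*, none of which is a prefix of another, with lengths $\ell_i<m$. Let $\mathrm{Norm}_j(w)$ be the normal form of $w$ under the prefix rewriting rules
$$x_1\to\varepsilon,\quad\dots,\quad x_j\to\varepsilon .$$
Thus $\mathrm{Norm}_j$ removes leading occurrences of the first $j$ keys for as long as possible. For $0\le j\le t$, the *key automaton* $A_j$ has behaviour
$$F_j(w\sigma)=\begin{cases}1&\text{if }m\text{ divides }|\mathrm{Norm}_j(w)|,\\0&\text{otherwise.}\end{cases}$$
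It stores $\mathrm{Norm}_j(w)$ while this is empty or a proper prefix of one of its keys. Otherwise no further rule can ever apply, and it stores only the length modulo $m$. So it has at most
$$n_j=m+1+\ell_1+\dots+\ell_j$$
states.

**4.5. Key Lemma.** *Let $m,\ell_1,\dots,\ell_t$ be as above, with $n_t\le m^2$, and let $k^h\ge t$. Suppose that, for each $i\le t$, a randomised query learner asks at most $q_i\ge1$ queries in expectation against every $n_{i-1}$-teacher, where*
$$k^{\ell_i-h}\ge16\,t^2q_i .$$
*Then, against some $n_t$-teacher, with probability at least $1/2$ its largest hypothesis size $S$ and its number of merges $r$ satisfy $S^{r+1}\ge m^t$.*

**Proof.** Give the keys distinct fixed prefixes of length $h$, and choose all their other letters independently and uniformly.

*The script.* We answer the learner in phases $j=0,\dots,t-1$. In phase $j$:

- A membership query $w$ is answered according to $A_j$.
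- A submission $H$ is answered by the short-lex least string $w$ of length at most $m^3$ on which $H$ and $A_j$ differ, if there is one.
- If there is none, put $H_j=H$, answer $x_{j+1}a$, and end the phase.

In the first two cases, say that the query *hits* $x_i$, for $i>j$, if $\mathrm{Norm}_j(w)$ begins with $x_i$.

If the query hits none of $x_{j+1},\dots,x_{j'}$, then $\mathrm{Norm}_j$ and $\mathrm{Norm}_{j'}$ agree on all prefixes of $w$. Its answer is then also valid for $A_{j'}$. The answer $x_{j+1}a$ is valid for every $A_{j'}$ with $j'>j$, since $F_{j'}$ takes the value 1 there, while $A_j$ and $H_j$ give 0.

Define a teacher $T_j$ with target $A_j$ as follows. It follows the script until a query hits one of $x_1,\dots,x_j$, or a query ends phase $j$, or the script is exhausted. It answers that query and all later ones truthfully, with shortest counterexamples. By the previous paragraph, $T_j$ is an $n_j$-teacher.

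*The script is usually completed.* Put $N_i=4tq_i$. Let $E_i$ be the event that one of the first $N_i$ queries of the script hits $x_i$. The queries of phases $0,\dots,i-1$ are independent of $x_i$, so
$$\Pr(E_i)\le N_ik^{h-\ell_i}\le\frac1{4t}.$$

Let $G_i$ be the event that none of $x_1,\dots,x_{i-1}$ is ever hit, and that phases $0,\dots,i-1$ contain more than $N_i$ queries. On $G_i$ the learner asks more than $N_i$ queries against $T_{i-1}$. Markov's inequality gives $\Pr(G_i)\le1/(4t)$.

With probability at least $1/2$, none of these events occurs. Induction on $i$ then shows that phase $i-1$ ends within the first $N_i$ queries and that $x_i$ is never hit. So the script is completed, and it is the beginning of a run against $T_t$. By averaging, we can fix the keys so that this happens with probability at least $1/2$.

*Counting states.* In such a run, the $r$ merges divide $H_0,\dots,H_{t-1}$ into at most $r+1$ descending segments. So for $g=\lceil t/(r+1)\rceil$ there are consecutive hypotheses $H_p,\dots,H_{p+g-1}$, all refined by the last of them. For $e\in\{1,\dots,m\}^g$ put
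$$w_e=x_{p+1}^{e_1}\,x_{p+2}^{e_2}\cdots x_{p+g}^{e_g}.$$

Given $e\ne e'$, let $\nu$ be the last coordinate at which they differ, and let $j=p+\nu-1$. For every $z$,
$$\mathrm{Norm}_j(w_ez)=x_{p+\nu}^{e_\nu}\cdots x_{p+g}^{e_g}\,z ,$$
and similarly for $e'$. The two lengths differ by $(e_\nu-e'_\nu)\ell_{p+\nu}$, which is nonzero modulo $m$. Hence $F_j(w_ea^i)\ne F_j(w_{e'}a^i)$ for some $1\le i\le m$.

Both strings have length at most $mn_t\le m^3$, so $H_j$ agrees with $A_j$ on them. Therefore $H_j$ separates $w_e$ from $w_{e'}$, and so does $H_{p+g-1}$. This gives $S\ge m^g$. ∎

In these runs, every counterexample given before the large hypothesis has length at most $m^3$. So the lower bounds below do not rely on long counterexamples.

**4.6. Trade-off Theorem.** *Let $Q$, $S$ and $r$ be functions of $n$, and allow the learner to be told $n$.*

(i) *Suppose $\ln Q=o(n)$. Suppose that, against every $n$-teacher, a randomised learner asks at most $Q$ queries in expectation, makes at most $r$ merges, and submits hypotheses with at most $S$ states. Then*
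$$(r+1)\,\ln S\,\ln(n^3Q)\ge(1-o(1))\,n\ln n\ln k .$$

(ii) *Suppose $\ln Q/\ln n\to\infty$ and $(r+1)\ln Q=o(n)$. Then a deterministic learner achieves at most $Q$ queries and $r$ merges against every $n$-teacher, with*
$$(r+1)\,\ln S\,\ln Q\le(1+o(1))\,n\ln n\ln k .$$

**Proof.** (i) Put $h=\lceil\log_kn\rceil$, and give every key the length $\ell=h+\lceil\log_k(16n^2Q)\rceil$. Then $\ell\ln k=\ln(n^3Q)+O(1)$, and $\ell=o(n)$. By Bertrand's postulate there is a prime $m=o(n)$ exceeding both $\ell$ and $n/\ln n$. Put $t=\lfloor(n-m-1)/\ell\rfloor$. For large $n$ we have $n_t\le n\le m^2$, and Lemma 4.5 with $q_i=Q$ gives
$$(r+1)\ln S\ge t\ln m=(1-o(1))\,\frac{n\ln n}{\ell}.$$

(ii) Run Algorithm 2 with the constant parameter $\ell=\log_kQ-O(\log n)$, chosen so that at most $Q$ queries are asked. At most $\lceil n/\ell\rceil$ automata are approved. Reset the variable $H$ to a one-state automaton after every $g=\lceil n/(\ell(r+1))\rceil$ submissions. This causes at most $r$ merges, and gives $S\le n^g$. The assumptions give $\ell\sim\log_kQ$ and $g\sim n/(\ell(r+1))$. ∎

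**4.7. Corollary.** *Consider query learners that ask polynomially many queries against every $n$-teacher.*

(i) *Every descending one submits a hypothesis with $2^{\Omega(n)}$ states in the worst case.*

(ii) *Every one with hypotheses of polynomial size makes $\Omega(n/\log n)$ merges in the worst case. This order is attained in polynomial time.*

**Proof.** The lower bounds are instances of Theorem 4.6(i). For the last claim, run Algorithm 2 with $\ell(s)=\lceil\ln s\rceil$, and submit $B$ in place of $H\times B$. At most $\sqrt n$ approved automata have fewer than $\sqrt n$ states, and there are $O(n/\log n)$ others. ∎

Finally we consider learners that are not told $n$. The *cost* of a run is its number of queries plus the size of its largest hypothesis. Up to a constant factor, this is a lower bound on running time when hypotheses are written as transition tables or as generator sets.

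**4.8. Optimal Cost Theorem.** *Let $\Phi(n)=\sqrt{n\ln n\ln k}$, and consider descending query learners that are not told $n$.*

(i) *A deterministic one runs in time $\exp((\sqrt2+o(1))\Phi(n))$ against every $n$-teacher.*

(ii) *For $c<\sqrt2$, no randomised one has expected cost at most $\exp(c\,\Phi(n))$ against every $n$-teacher for all large $n$.*

**Proof.** (i) Use Algorithm 2 with $\ell(s)=\lceil\sqrt{2s\ln s/\ln k}\,\rceil$. Then $k^{\ell(n)}=\exp((\sqrt2+o(1))\Phi(n))$.

By Theorem 4.3, the increments $\sqrt{s_{i+1}}-\sqrt{s_i}$ are bounded below by a positive constant. So only $O(\sqrt n/\ln n)$ of the $s_i$ lie below $n/\ln^2n$. Above that threshold the increments are at least $(1-o(1))\sqrt{\ln n/(2\ln k)}$. Hence
$$p\le(1+o(1))\sqrt{2n\ln k/\ln n},$$
and $n^p\le\exp((\sqrt2+o(1))\Phi(n))$.

(ii) Suppose such a learner exists. We may assume $c>0$. Choose $c'$ with $c<c'<\sqrt2$. For large $n$, take a prime $m$ between $n/\ln n$ and $2n/\ln n$, and put $h=\lceil\log_kn\rceil$. Define successively
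$$\ell_i=\left\lceil c'\sqrt{n_{i-1}\ln n/\ln k}\,\right\rceil ,$$
and let $t$ be the last index with $n_t\le n$.

For $i\le t$ we have $\ell_i<m$, and we may take $q_i=\exp(c\sqrt{n_{i-1}\ln n\ln k})$. Then $\ell_i\ln k-\ln q_i\ge(c'-c)\sqrt{m\ln n\ln k}$, which exceeds $\ln(16t^2k^h)$. So Lemma 4.5 applies.

Each increment $\sqrt{n_i}-\sqrt{n_{i-1}}$ is at most
$$\frac{\ell_i}{2\sqrt{n_{i-1}}}=\Big(\frac{c'}2+o(1)\Big)\sqrt{\ln n/\ln k}.$$
Since $n_0=o(n)$ and $n_{t+1}>n$, we obtain $t\ge(2/c'-o(1))\sqrt{n\ln k/\ln n}$. The expected cost against some $n$-teacher is therefore at least
$$\tfrac12m^t\ge\exp\big((2/c'-o(1))\Phi(n)\big).$$
This is a contradiction, because $2/c'>\sqrt2>c$. ∎

## 5 Learning from Observations in Arbitrary Order

We now return to the setting of CGE, in which any observation may come next. There is an obvious descending learner. Start with a one-state automaton $H$. After each observation, find a smallest automaton $B$ agreeing with the data, and replace $H$ by $H\times B$.

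**5.1. Proposition.** *This is a descending sequential learner. On targets with at most $n$ states, its hypotheses have at most $n^R$ states, where $R=n^2e^{kn}(n!)^{k-1}$.*

**Proof.** Each hypothesis refines the previous one and is equivalent to the current $B$. Its congruence is an intersection of congruences of index at most $n$. A congruence of index $s$ corresponds to $(s-1)!$ transition tables on $\{1,\dots,s\}$ with initial state 1. Since $s^s\le e^ss!$, the number of congruences of index at most $n$ is at most
$$\sum_{s\le n}\frac{s^{ks}}{(s-1)!}\le\sum_{s\le n}s\,e^{ks}(s!)^{k-1}\le R .\qquad∎$$

We show that this learner is close to optimal. Let $n\ge7$, and let $\mathrm{Alt}(n)$ be the alternating group. It is simple, its automorphism group has order $n!$, and its proper subgroups have index at least $n$. Let $M$ be the number of normal subgroups of the free group on $\Sigma$ with quotient isomorphic to $\mathrm{Alt}(n)$. Choose epimorphisms $\eta_1,\dots,\eta_M$ onto $\mathrm{Alt}(n)$ with these kernels.

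**5.2. Proposition.**

(i) [Hall 1936] *The map $\eta=(\eta_1,\dots,\eta_M)$ is onto $G=\mathrm{Alt}(n)^M$, and $M\cdot n!$ is the number of generating $k$-tuples of $\mathrm{Alt}(n)$.*

(ii) [Dixon 1969] *The proportion of pairs that generate $\mathrm{Alt}(n)$ tends to 1.*

It follows that $M=(2^{-k}+o(1))(n!)^{k-1}$. Since $G$ is finite, we also have $\eta(\Sigma^*)=G$.

A hypothesis need not be a permutation automaton. We attach a subgroup of $G$ to it as follows.

**5.3. Definition.** A state $q$ of $H$ is *recurrent* if it can be reached from every state reachable from it. Its *loop group* is
$$\Gamma(q)=\{\eta(y)\mid y\in\Sigma^*\text{ leads from }q\text{ to }q\}.$$
This is a submonoid of the finite group $G$, and hence a subgroup.

**5.4. Lemma.** *Let $q$ be a recurrent state of $H$.*

(i) $[G:\Gamma(q)]\le|H|$.

(ii) *If $H'$ refines $H$, then $H'$ has a recurrent state $q'$ with $\Gamma(q')\subseteq\Gamma(q)$.*

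**Proof.** (i) For each state $p$ reachable from $q$, choose a string $y_p$ leading from $p$ to $q$. If $w$ leads from $q$ to $p$, then $\eta(w)\in\Gamma(q)\,\eta(y_p)^{-1}$. So at most $|H|$ cosets cover $G$.

(ii) Choose $u$ with $H[u]=q$. Extend it to $uy$ with $H'[uy]$ recurrent, and then to $uyz$ with $H[uyz]=q$. The state $q'=H'[uyz]$ is recurrent. Since $H'$ refines $H$, every loop at $q'$ is a loop at $q$. ∎

**5.5. Lemma.** *For a finite set $V$ and a subgroup $J$ of $\mathrm{Alt}(n)^V$, there is $V'\subseteq V$ such that $J$ projects onto $\mathrm{Alt}(n)^{V'}$ and has index at least $n^{|V\setminus V'|}$.*

**Proof.** Order $V$. Let $J_i$ be the group of $i$th coordinates of those elements of $J$ that are trivial in all earlier coordinates. Then $|J|=\prod_i|J_i|$. Let $V'$ consist of those $i$ with $J_i=\mathrm{Alt}(n)$. Every other $J_i$ has index at least $n$, which gives the index bound. Any prescribed values on $V'$ can be obtained by correcting these coordinates one at a time, in increasing order. ∎

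**5.6. Lower Bound Theorem.** *For every descending sequential learner and every $n\ge7$, there are an $n$-state target and a finite sequence of its observations on which the learner outputs a hypothesis with at least $n^M$ states.*

**Proof.** For $i\le M$, let $C_i$ have states $1,\dots,n$ and initial state 1, with each letter $\sigma$ acting as $\eta_i(\sigma)$. It outputs 1 on transitions leaving state 1, and 0 on all others.

We maintain a set $V\subseteq\{1,\dots,M\}$ and a recurrent state $q$ of the current hypothesis $H$, such that:

(a) every $C_i$ with $i\in V$ agrees with the observations given so far;

(b) $\Gamma(q)$ projects onto $\mathrm{Alt}(n)^V$;

(c) $[G:\Gamma(q)]\ge n^{M-|V|}$.

Initially take $V=\{1,\dots,M\}$, and let $H$ be a one-state automaton, which every hypothesis refines.

Suppose $V\ne\emptyset$, and choose $u$ with $H[u]=q$. By (b) there are loops $y$ and $y'$ at $q$ such that, for all $i\in V$, the permutation $\eta_i(uy)$ fixes 1 and $\eta_i(uy')$ moves 1. Give the learner the observations
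$$(uya,\,1),\qquad(uy'a,\,0).$$
Both hold for every $C_i$ with $i\in V$. The resulting hypothesis $H'$ refines $H$ and separates $uy$ from $uy'$, so $|H'|>|H|$.

Choose $q'$ by Lemma 5.4(ii). Let $J$ be the projection of $\Gamma(q')$ to the coordinates in $V$, and choose $V'$ by Lemma 5.5. Projection cannot increase an index, so (b) gives
$$[\Gamma(q):\Gamma(q')]\ge[\mathrm{Alt}(n)^V:J]\ge n^{|V\setminus V'|}.$$
Thus (a), (b) and (c) hold for $H'$, $q'$ and $V'$.

Stop when $V'$ is empty, or after $n^M$ steps. In the first case $|H'|\ge n^M$ by (c) and Lemma 5.4(i). In the second case the same bound holds because every step added a state. In both cases $V$ was nonempty at the start of the last step, and any $C_i$ with $i\in V$ is a target for the whole sequence. ∎

**5.7. Corollary.** *Let $S(n)$ be the least worst-case hypothesis size of a descending sequential learner on targets with at most $n$ states, with observations of unrestricted length and order. Then*
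$$\ln\ln S(n)=(k-1)\,n\ln n+O(n).$$

**Proof.** We have $n^M\le S(n)\le n^R$, and both $\ln M$ and $\ln R$ equal $(k-1)\ln n!+O(n)$. ∎

## 6 Conclusions

Mealy automata can be learned along a monotone chain of congruences, provided that the chain descends. The cost is polynomial, with optimal exponent 4, for complete breadth-first data. It is $\exp(\Theta(\sqrt{n\log n}))$ with queries, and doubly exponential when observations arrive in arbitrary order. In the query model, every polynomial time learner with explicit hypotheses must merge states $\Omega(n/\log n)$ times in the worst case.

Our lower bounds count states or generators. They do not bound the space needed by other representations, such as a product stored as a list of its factors. Theorem 3.2 requires a hypothesis only after each complete length. We do not know whether polynomial size is still possible if a hypothesis is required after every single observation in short-lex order. Nor do we know whether randomisation lowers the exponent 4, as it lowers the corresponding ratio in online bidding.

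## Appendix 1: Case Study

In Definition 4.4 take $\Sigma=\{a,b\}$, $m=3$, and the keys $x_1=aa$ and $x_2=ba$. The target $A_2$ has six states: the strings $\varepsilon$, $a$, $b$, and three counter values.

Suppose a learner submits a hypothesis equivalent to $A_0$ and receives the counterexample $aaa$. It then submits one equivalent to $A_1$ and receives $baa$. For $w=(aa)^{e_1}(ba)^{e_2}$, the table shows the pair $(|\mathrm{Norm}_0(w)|,|\mathrm{Norm}_1(w)|)$ modulo 3.

| | $e_1=1$ | $e_1=2$ | $e_1=3$ |
|---|---|---|---|
| $e_2=1$ | (1, 2) | (0, 2) | (2, 2) |
| $e_2=2$ | (0, 1) | (2, 1) | (1, 1) |
| $e_2=3$ | (2, 0) | (1, 0) | (0, 0) |

The nine pairs are distinct, so a descending learner must keep these nine strings in different states from now on. In the target, all nine lead to the initial state.
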